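# The sharp sample size of learning with misclassified examples, class by class and distribution by distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apolloni and Malchiodi bound the sample size of a learning algorithm that misclassifies at most $t$ examples and satisfies a surjectivity condition. We drop the condition and find the sample size with its exact leading constant, for every pair of concept and hypothesis classes. Let $d$ be the VC dimension, let $e^K$ be the largest number of error patterns with at most $d$ mistakes on $d/\varepsilon$ points, and put $L=K+\ln(1/\delta)$. The least size $M$ that suffices for all such algorithms and all distributions satisfies
$$M\,\mathrm{kl}(t/M\,\|\,\varepsilon)=L+O\big(d\ln(2+L/d)\big).$$
The order of the remainder is best possible. For a threshold neuron with $p\ge2$ inputs this gives $M\sim\lfloor p/2\rfloor\varepsilon^{-1}\ln(1/\varepsilon)$. For a single given distribution, we show that the failure probability is governed, up to a similar remainder, by an energy that involves only pairwise overlaps of error regions.

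*Keywords:* Computational learning; Approximate learning; Sharp thresholds; Shallow traces; Capacity

## 1. Introduction

About $\varepsilon^{-1}\ln(1/\delta)$ correctly classified examples certify, with confidence $1-\delta$, that one circle chosen in advance has error at most $\varepsilon$. If the circle is drawn after the data are seen, by a procedure we cannot inspect, the sample must certify all circles that fit it. Circles have VC dimension 3, and the classical estimate asks for about $3\varepsilon^{-1}\ln(1/\varepsilon)$ examples. We shall see that the true coefficient is 1. This paper finds the corresponding quantity for every class, also when the procedure leaves some examples misclassified, as the training of a neural network usually does.

Our starting point is Theorem 3 of Apolloni and Malchiodi [1]. It concerns a *strongly surjective* algorithm that misclassifies at most $t$ points, of total probability at most $\pi$. It states that accuracy $\max\{\pi,\varepsilon\}$ is reached with
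$$m\ge\max\{(2/\varepsilon)\log(1/\delta),\ 5.5(\mu+t-1)/\varepsilon\}$$
examples, where the *detail* $\mu$ counts the sentry points that confine an error region. The circles show that this formula cannot hold for unrestricted algorithms. We determine what replaces it.

Specially designed learners attain the optimal order of error [9, 18]. Here we ask what is guaranteed to every learner that fits the data. For $t=0$ and fixed VC dimension $d$, Komlós, Pach and Woeginger [14] give the size $(d+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$. Li, Long and Srinivasan [16] treat general $t$, up to constants and for the worst class. For an individual class with star number $\mathfrak s$, Hanneke [10] places the complexity term between the orders $d+\ln\min\{\mathfrak s,m\}$ and $d\ln(e\min\{\mathfrak s,m\}/d)$. The closest work is that of Zhivotovskiy and Hanneke [23], who bound this term by a local entropy and conjecture that their bound has the right order for the worst consistent learner. Kontorovich and Larsen [15] establish the order for halfspaces. For a given distribution there are upper bounds through Alexander's capacity function [8] and the doubling dimension [5].

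Our upper and lower bounds agree in the constant as well as in the order. In detail:

- For every class, the worst-case failure probability behaves like the union bound over $e^K$ fixed hypotheses, where $K$ is a combinatorial count. Slightly below the resulting threshold, failure is almost certain (Theorem 1).
- The sample size follows with relative error tending to zero as $L/d\to\infty$, uniformly in $t$ (Corollary 1). Surjectivity and $\pi$ disappear. When $t$ or $\ln(1/\delta)$ dominates and $\varepsilon$ is small, the coefficients $5.5$ and $2$ above become $1$.
- For every single distribution, a quadratic minimisation gives necessary and sufficient conditions, which match to first order at high confidence (Theorem 2).

Section 2 introduces $K$ and its combinatorial properties. Section 3 proves the learning results. Section 4 compares training with testing, and Section 5 lists what remains open.

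## 2. Shallow traces of classes of boolean functions

**Notation.** Let $\mathbf C\ne\emptyset$ and $\mathbf H$ be classes of measurable subsets of $\mathbf X$. We assume that $\mathbf H$ has at least three members and finite VC dimension $d$. We do not require $\mathbf C\subseteq\mathbf H$. The *error sets* of $c\in\mathbf C$ are the symmetric differences $c\div h$ with $h\in\mathbf H$. They form a class $\mathbf H\div c$ of VC dimension $d$. The *trace* of $A$ on $U$ is $A\cap U$.

Throughout, $0<\varepsilon\le1/8$. The letter $C$ denotes absolute constants that may change from line to line, and
$$\Delta(y)=d\ln(2+y/d).$$

**Definition 1.** Let $\Phi(\varepsilon)$ be the largest number of traces of cardinality at most $d$ that $\mathbf H\div c$ has on $U$, over all $c\in\mathbf C$ and all $U\subseteq\mathbf X$ with $|U|\le d/\varepsilon$. Put $K=K(\varepsilon)=\ln\Phi(\varepsilon)$.

Counts of small traces are familiar in geometry as shallow-cell complexity, where they bound packings and $\varepsilon$-nets [6, 20]. We need the count at this one scale only. The function $K$ is nonincreasing. A shattered set and Sauer's lemma give
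$$d\ln2\le K\le d\ln(e/\varepsilon).\tag{1}$$

The first fact links $K$ to sentinels, taken in a stronger sense than in [1].

**Fact 1.** *Suppose that, for each $c$ and each finite $U$, every trace $A$ has at most $\mu$ sentinels in $U\setminus A$ that together meet all traces not contained in $A$. Then $K\le d\ln(e(1+\mu/d))$.*

**Proof.** We use the set-pair argument of [4]. Put each point of $U$ in a set $W$ independently with probability $d/(d+\mu)$. The events "$W$ contains $A$ and none of its sentinels" are disjoint. For $|A|\le d$, each has probability at least $(e(1+\mu/d))^{-d}$. □

**Fact 2.** *If $\mathbf C=\mathbf H$ consists of all sets $\{x\in\mathbb R^p:a\cdot x\ge b\}$, with $p\ge2$, then $K=\lfloor p/2\rfloor\ln(1/\varepsilon)+O(p)$. For discs in the plane, $K=\ln(1/\varepsilon)+O(1)$.*

**Proof.** For halfspaces $d=p+1$. Put $\nu=\lfloor p/2\rfloor$ and $n=\lfloor d/\varepsilon\rfloor$. Take $c=\emptyset$ and $n$ points on the moment curve. Any $\nu$ of them are cut off by a halfspace, so $\Phi\ge\binom n\nu\ge\varepsilon^{-\nu}$.

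For the converse we follow Clarkson and Shor [6]. We may assume $|U|=n$. Map $x_i\in U$ to $v_i=\pm(x_i,1)$, with the plus sign when $x_i\in c$. The traces are the sets $\{i:w\cdot v_i<0\}$, where no product $w\cdot v_i$ vanishes, and the empty trace occurs. A small perturbation puts the $v_i$ in general position and loses no trace.

The cell of a trace of size at most $d$ has an extreme ray that lies on $p$ of the hyperplanes $v_i^\perp$ and has at most $d$ negative products. Each ray borders $2^p$ cells. Keep each $v_i$ with probability $1/2$. With probability at least $2^{-p-d}$, such a ray lies on $p$ kept hyperplanes and in the cone where all kept products are nonnegative.

There are never more than $2\binom n\nu$ rays with this property. This is clear if at most $p$ vectors are kept. Otherwise the rays are vertices of a $p$-polytope with at most $n$ facets, and the bound is the upper bound theorem [19]. Hence $\Phi\le2^{2p+d+1}\binom n\nu\le C^p\varepsilon^{-\nu}$.

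Discs lift to halfspaces of $\mathbb R^3$, which gives their upper bound. Small discs around points outside $c$ give the lower bound. □

The next two lemmas show that $\Phi$ controls all larger scales. On a sequence of points, possibly with repetitions, a trace is understood as a set of indices.

**Lemma 1.** *Let $\mathcal G$ be a family of traces of $\mathbf H\div c$ on a sequence of $n$ points, each of size at most $r$, where $r\ge\max\{\varepsilon n,d\}$. Then $|\mathcal G|\le\Phi(\varepsilon)(14r/d)^d$.*

**Proof.** By Pajor's lemma [21], every subfamily $\mathcal G'$ shatters at least $|\mathcal G'|$ sets. Each of these has at most $d$ elements and lies in a member of $\mathcal G'$. Hall's theorem therefore assigns to the members $B\in\mathcal G$ distinct sets $T_B\subseteq B$ with $|T_B|\le d$.

Put each index in $U$ independently with probability $\theta=d/(4r)$. Then
$$\Pr\{B\cap U=T_B\}\ge\theta^d(1-\theta)^r\ge\theta^de^{-d/2}.$$
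Independently of this event, Markov's inequality gives $|U\setminus B|\le d/(2\varepsilon)$ with probability at least $1/2$. The two events together imply $|U|\le d/\varepsilon$. Since the $T_B$ are distinct, they hold for at most $\Phi$ members $B$ at a time. Thus $\Phi\ge|\mathcal G|\theta^de^{-d/2}/2$. □

**Lemma 2.** *Suppose in addition that $r\le n$ and that any two members of $\mathcal G$ differ in more than $\gamma r$ indices, where $0<\gamma\le1$. Then*
$$\ln|\mathcal G|\le K+C\Delta(K)+Cd\ln(1/\gamma).$$

**Proof.** We use Dudley's sampling argument [7]. Put $g=\ln|\mathcal G|$ and draw $n'=\lceil n(g+d+2)/(\gamma r)\rceil$ independent uniform indices. A given member shares its new trace with another member with probability at most $e^{-2}$. Its new trace has more than $r'=4rn'/n$ elements with probability at most $1/4$. So some draw leaves at least $|\mathcal G|/2$ distinct traces of size at most $r'$.

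Since $\max\{\varepsilon n',d\}\le r'\le16(g+d)/\gamma$, Lemma 1 gives
$$g\le a+d\ln(1+g/d),\qquad a=K+d\ln(448/\gamma).$$
This implies $g\le2a+d$, and then $g\le a+d\ln(2+2a/d)$. □

Lower bounds will come from the following configuration.

**Definition 2.** Let $Y_1,\dots,Y_k$ be disjoint finite sets, called *levels*. The *star tree* with no levels is $\{\emptyset\}$. A star tree of type $(\ell_1,\dots,\ell_k)$ arises from one of type $(\ell_1,\dots,\ell_{k-1})$ by keeping each member $A$ and adding $\ell_k$ distinct sets $A\cup\{a\}$ with $a\in Y_k$. These points $a$, which may depend on $A$, are the *candidates* of $A$ at level $k$.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. If $K>C_1d$, there exist $c\in\mathbf C$, a star tree of type $(\ell_1,\dots,\ell_k)$ with $k\le d$ and all $\ell_i\ge1$, and a point $z$ outside its levels, such that:*

1. *each level has at most $1/(2\varepsilon)$ points;*
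2. *each member is a trace of $\mathbf H\div c$ on $\{z\}\cup Y_1\cup\dots\cup Y_k$;*
3. *the number $\Lambda=\sum_i\ln\ell_i$ satisfies, for all $0<s\le1$,*
$$0<\Lambda\le K\le(1+s)\Lambda+Cd\ln(2/s).\tag{2}$$

**Proof.** Take $c$ and $U$ attaining $\Phi$. For large $C_1$ we have $|U|>2d$, so some $z\in U$ is avoided by at least half of the counted traces.

Place the other points of $U$ at random in $4d$ boxes with $\lfloor1/(2\varepsilon)\rfloor$ slots each. A set of at most $d$ points occupies distinct boxes with probability at least $(3/4)^d$. We can therefore fix boxes $Q_1,\dots,Q_{4d}$ and at least $(3/4)^d\Phi/2$ counted traces that avoid $z$ and meet each box at most once.

Now let $\mathcal G$ be any nonempty family of subsets of $Q_1\cup\dots\cup Q_k$ that meet each box at most once. Consider the star trees with levels $Y_i\subseteq Q_i$ whose members are traces of $\mathcal G$ on $\bigcup Y_i$, allowing $\ell_i=0$. Let $T(\mathcal G)$ be the largest cardinality of such a tree. We claim that
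$$|\mathcal G|\le(4/s)^k\,T(\mathcal G)^{1+s}.\tag{3}$$

The case $k=0$ is trivial. For $k\ge1$ and a trace $A$ of $\mathcal G$ on the first $k-1$ boxes, let $n_A$ be its number of extensions in $\mathcal G$. Choose $Y\subseteq Q_k$ uniformly at random. If some extension avoids $Y$, let $v_A$ be one plus the number of extensions that meet $Y$. Otherwise put $v_A=1$.

The mean of $v_A$ is $1+(n_A-1)/2$ if $A\in\mathcal G$, and $1+n_A/2-n_A2^{-n_A}$ if not. Both are at least $n_A/2$. Fix $Y$ with $\sum_Av_A\ge|\mathcal G|/2$, and put $\mathcal G_j=\{A:v_A\ge j\}$.

For $j\ge2$, a star tree for $\mathcal G_j$ extends to one for $\mathcal G$ with $Y_k=Y$ and $\ell_k=j-1$. For $j=1$ it extends with $Y_k=\emptyset$. Hence $T(\mathcal G_j)\le T(\mathcal G)/j$ whenever $\mathcal G_j$ is nonempty. By induction,
$$\frac{|\mathcal G|}2\le\sum_j|\mathcal G_j|\le(4/s)^{k-1}T(\mathcal G)^{1+s}\sum_{j\ge1}j^{-1-s}.$$
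The last sum is at most $2/s$, which proves (3).

Apply (3) to the family found above, take a largest tree, and delete the levels with $\ell_i=0$. Its members have at most $d$ points, so at most $d$ levels remain, and $\Lambda\le K$. Its cardinality is $\prod(1+\ell_i)\le2^de^\Lambda$, which gives the last inequality in (2). Taking $s=1$ shows that $\Lambda>0$ when $C_1$ is large. □

## 3. Learning with misclassified examples

### 3.1. Basic results

Draw $m$ independent points from a distribution $P$, and let $N(A)$ count those in $A$. For measurability, assume as usual that every member of $\mathbf H$ is the pointwise limit of a sequence from a fixed countable subclass. The events below can then be computed on that subclass.

**Definition 3.** For an integer $t\ge0$, put
$$R_{c,P}(m,\varepsilon,t)=\Pr\{\exists A\in\mathbf H\div c:\ P(A)>\varepsilon,\ N(A)\le t\},\qquad R=\sup_{c,P}R_{c,P}.$$
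Let $M$ and $M_{c,P}$ be the least $m$ for which $R\le\delta$ and $R_{c,P}\le\delta$, respectively.

Thus $R_{c,P}$ is the largest probability with which an algorithm can return a hypothesis having at most $t$ training errors and true error above $\varepsilon$. It is nonincreasing in $m$.

Write $\mathrm{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. For real $0\le u\le y\le m$, define
$$I(u,y)=m\,\mathrm{kl}\Big(\frac um\Big\|\frac ym\Big)=\int_u^y\frac{v-u}{v(1-v/m)}\,dv,\qquad J(u,y)=\int_u^y\frac{v-u}v\,dv=y-u-u\ln\frac yu.$$
For $0<y\le m/2$ the integrals give
$$\frac{(y-u)^2}{2y}\le J(u,y)\le\frac{(y-u)^2}y,\qquad J(u,y)\le I(u,y)\le\frac{J(u,y)}{1-y/m}.\tag{4}$$

We use three standard results.

- Chernoff's bound $\Pr\{\mathrm{Bin}(m,y/m)\le u\}\le e^{-I(u,y)}$ and Bernstein's inequality also hold for sampling without replacement [11].
- A binomial median lies between the floor and the ceiling of the mean [13].
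- Multinomial counts are negatively associated [12]. In particular, if events depend on disjoint groups of counts and are all increasing, or all decreasing, their intersection has probability at most the product of their probabilities.

**Lemma 4.** *Let $0\le u\le y\le m/2$ with $y>0$, and let $w_1,\dots,w_k>0$ have sum 1. If $A_1,\dots,A_k$ are disjoint and $P(A_i)=w_iy/m$, then*
$$\Pr\{N(A_i)\le w_iu\text{ for all }i\}\ge\exp\{-I(u,y)-Ck\ln(2+I(u,y)/k)\}.$$

**Proof.** For $u=0$ the probability equals $e^{-I(0,y)}$, so let $u>0$. We first show that a Poisson variable $Z$ with mean $b\ge v>0$ satisfies
$$\Pr\{v-\sqrt v\le Z\le v\}\ge C^{-1}e^{-J}(1+J)^{-3/2},\qquad J=J(v,b).\tag{5}$$
For an integer $n\ge0$ in this window, Stirling's formula gives
$$\Pr\{Z=n\}=e^{-J}(v/b)^{v-n}\,\frac{e^{-v}v^n}{n!}\ge\frac{e^{-J}(v/b)^{v-n}}{C\sqrt{1+v}}.$$

If $v<1$ or $b\ge2v$, then $b\le C(1+J)$ by (4). The term $n=\lfloor v\rfloor$ has $(v/b)^{v-n}\ge1/(C(1+b))$, which proves (5) in this case.

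Otherwise $\lambda=\ln(b/v)<1$ and $J\ge v\lambda^2/2$. Put $a=\min\{\sqrt v,1/\lambda\}\ge1$. The interval $[v-a,v]$ contains at least $a/2$ integers, each with $(v/b)^{v-n}\ge1/e$. Since $a/\sqrt v\ge(1+2J)^{-1/2}$, (5) follows again.

Now put $y'=y(m-u)/(m-y)$, and compare the counts $N(A_i)$ with independent Poisson variables of means $w_iy'$. At a vector with sum $\sigma\le u$, the ratio of the multinomial probability to the Poisson probability is
$$e^{y'}(1-y/m)^m\prod_{j=0}^{\sigma-1}\frac{m-j}{m-u}.$$
The logarithm of the product is at least
$$\int_0^\sigma\ln\frac{m-v}{m-u}\,dv\ge m\ln\frac m{m-u}-u-\frac{(u-\sigma)^2}{m-u}.$$

Suppose each coordinate lies in $[w_iu-\sqrt{w_iu},\,w_iu]$. Then $(u-\sigma)^2\le ku\le k(m-u)$. By the identity
$$y'-u-m\ln\frac{m-u}{m-y}=J(u,y')-I(u,y),$$
the ratio is at least $\exp\{J(u,y')-I(u,y)-k\}$.

Sum over these vectors, using (5), the homogeneity of $J$ and the concavity of the logarithm. The result is at least
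$$e^{-I(u,y)}\,C^{-k}\,(1+J(u,y')/k)^{-3k/2}.$$
Finally, $y'\ge y$ and $y'-u\le2(y-u)$, so (4) gives $J(u,y')\le8I(u,y)$. □

### 3.2. Learning under an unknown distribution

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold for all $\mathbf C$ and $\mathbf H$ and all $0\le t<\varepsilon m$, with $I=m\,\mathrm{kl}(t/m\|\varepsilon)$ and $R=R(m,\varepsilon,t)$:*

(i) $R\le\exp\{K-I+C_0\Delta(I)\}$;

(ii) *if $0<\eta\le1/2$ and $K\ge I+C_0\Delta(I+d\ln(1/\eta))$, then $R\ge1-\eta$;*

(iii) $R\ge\min\{1/2,\ \exp(K-I-C_0\Delta(I))\}$.

Throughout the proof, $x=\varepsilon m$ and $\Delta=\Delta(I)$. By (4),
$$\sqrt{xI/2}\le x-t\le\sqrt{2xI},\qquad I\le2x.\tag{6}$$

**Proof of (i).** We combine Lemmas 1 and 2 with a long second sample, as in [14], and with chaining from a fine initial net, in the spirit of [22].

Put $\rho=d/I$ and $\xi=x/d$. For large $C_0$ the claim is trivial unless $K\le I$ and $\rho$ is below a small absolute constant. We assume both. Then $\xi\ge2$ and $x-t\ge I/2>d$.

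*Step 1: a finite population.* Fix $c$ and $P$. Extend the sample to $n=2m\lceil\xi\rceil$ points and put $r=\varepsilon n\le4d\xi^2$. A set with $P(A)>\varepsilon$ receives at least $\varepsilon(n-m)-1\ge r-2x$ of the new points with probability at least $1/2$.

By exchangeability, we may fix the $n$ points and regard the original sample as a uniform $m$-subset $S$ of the indices. For a trace $B$, write $y_B=m|B|/n$. The condition $|B|\ge r-2x$ implies $y_B\ge x-d$. At the cost of a factor 2, it therefore suffices to bound the probability that
$$|B\cap S|\le t\quad\text{for some trace }B\text{ with }y_B\ge x-d.$$

For one such $B$ the probability is at most $e^{-I(t,y_B)}$. By the integral formula, this is always at most $e^{-I+2d}$. If $y_B\ge x$, it is at most $\exp\{-I-(y_B-x)^2/(2y_B)\}$. By Lemma 1, for $a\ge1$ there are at most $\Phi\cdot(56a\xi^2)^d$ traces with $y_B\le ax$.

*Step 2: union bounds.* Group the traces with $y_B>2x$ into dyadic ranges. Their contribution is at most
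$$\Phi e^{-I}\sum_{j\ge1}\big(112\cdot2^j\xi^2e^{-2^j\xi/8}\big)^d\le C^d\Phi e^{-I}.$$
The other traces contribute at most $\Phi\cdot(112\xi^2)^de^{-I+2d}$. This proves (i) if $\xi\le\rho^{-6}$.

Assume from now on that $\xi>\rho^{-6}$. The traces with $(1+\rho)x<y_B\le2x$ contribute at most
$$\Phi e^{-I}\big(112\,\xi^2e^{-\xi^{2/3}/4}\big)^d\le C^d\Phi e^{-I}.$$

*Step 3: chaining.* Let $\mathcal G$ consist of the remaining traces, those with $x-d\le y_B\le(1+\rho)x$. Put $\gamma_j=\rho^24^{-j}$, and let $j^*\le C\ln\xi$ be the first index $j\ge0$ with $\gamma_jr\le d$. Let $\mathcal G_j$ be a maximal subfamily of $\mathcal G$ with pairwise Hamming distances above $\gamma_jr$. Lemma 2, applied with $2r$ and $\gamma_j/2$, gives
$$\ln|\mathcal G_j|\le K+C\Delta+Cdj.$$

Give each member of $\mathcal G_j$, $j\ge1$, a parent in $\mathcal G_{j-1}$ at distance at most $\gamma_{j-1}r$. Each $B\in\mathcal G$ is within distance $d$ of some $B_{j^*}\in\mathcal G_{j^*}$, whose ancestors we denote by $B_{j^*-1},\dots,B_0$.

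Put $f(B)=y_B-|B\cap S|$, and for $j\ge1$ put $v_j=\ln|\mathcal G_j|+I+j\le CIj$. By Bernstein's inequality, outside an event of probability at most $e^{-I}$, all links satisfy
$$f(B_j)-f(B_{j-1})\le\sqrt{2\gamma_{j-1}xv_j}+v_j.$$
Also $|f(B)-f(B_{j^*})|\le d$. Summing along the chain gives
$$f(B)-f(B_0)\le C\rho\sqrt{xI}+CI\ln^2\xi\le C\rho(x-t).$$
The last step uses (6) and $\rho\sqrt{xI}=I\rho^{3/2}\xi^{1/2}\ge I\xi^{1/4}$.

If $|B\cap S|\le t$, then $f(B)\ge x-t-d$, and $d\le2\rho(x-t)$. Hence $f(B_0)\ge(1-C\rho)(x-t)$.

For a fixed $B_0$, the variance term in Bernstein's inequality is at most $(1+\rho)x(1-\varepsilon)$. Moreover, (6) and $\xi>\rho^{-6}$ give $x-t\le\rho x$. So this deviation has probability at most
$$\exp\Big\{-(1-C\rho)\frac{(x-t)^2}{2x(1-\varepsilon)}\Big\}\le e^{-(1-C\rho)I}=e^{-I+Cd},$$
where we used $I\le(x-t)^2/(2t(1-\varepsilon))$ and $t\ge(1-\rho)x$. A union bound over $\mathcal G_0$ completes the proof. □

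The distributions in the lower bounds have finite support and give positive mass to a point $z$ outside the relevant error sets. It is enough to find sets with $P(A)\ge\varepsilon$. Indeed, moving a little mass from $z$ to the other points makes the inequality strict, and changes the law of the sample arbitrarily little. The constructions extend to star trees the coupon-collector idea behind lower bounds for particular classes [2, 10].

**Proof of (ii).** For large $C_0$ the hypothesis gives $K>C_1d$. Take the tree of Lemma 3, and put
$$s=\frac d{I+d},\qquad\varphi=\frac{\eta^2s^3}{16}.$$
We choose auxiliary values $u$ and $y$ according to the size of $x$.

*Case A: $x\le100(I+d)$.* Take $u=t$ and $y=(1+s)x$. Then $I(u,y)\le I+2sx\le I+200d$.

*Case B: $x>100(I+d)$.* Take $y=x$ and $u=t-g$, where $g=s\sqrt{dx}$. By (6), $x-u\le2\sqrt{x(I+d)}\le x/5$. Differentiating the integral in its first argument gives $I(u,y)\le I+2g(x-u)/x\le I+4d$.

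In both cases write $I'=I(u,y)\le I+200d$. The convexity of kl gives $I(wu,wy)\le wI'$ for $0<w\le1$. Apply Lemma 4 with $k=1$, and use $C\ln(2+a)\le sa+C'\ln(2/s)$ for $a\ge0$. We obtain
$$q(w):=\Pr\{\mathrm{Bin}(m,wy/m)\le wu\}\ge\exp\{-(1+s)wI'-C'\ln(2/s)\}.$$

Put $b=C'\ln(2/s)+\ln\ln(1/\varphi)$ and $a_i=\max\{\ln\ell_i-b,\,0\}$. We have $db\le C\Delta(I+d\ln(1/\eta))$ and $(1+s)^2I'\le I+Cd$. Thus (2) and the hypothesis give, for large $C_0$,
$$\sum_ia_i\ge\Lambda-db\ge(1+s)I'>0.$$
Set $w_i=a_i/\sum_ja_j$. Then $(1+s)w_iI'\le a_i$, so $\ell_i\,q(w_i)\ge\ln(1/\varphi)$ whenever $w_i>0$.

Give mass $w_iy/m$ to each point of $Y_i$. The total is at most $y/(2x)<1$, and the remaining mass goes to $z$.

Build a member $A$ of the tree level by level, adding nothing where $w_i=0$. At any other level, add the first candidate whose sample count is at most $w_iu$. If there is none, call the level *bad*. At a bad level, add nothing in Case A and add the first candidate in Case B.

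The candidates at level $i$ depend only on the counts at earlier levels. Given those counts, the counts on $Y_i$ are exchangeable. The counts of the candidates therefore have the same joint law as those of $\ell_i$ fixed points of $Y_i$. By negative association, the level is bad with probability at most $(1-q(w_i))^{\ell_i}\le\varphi$.

In Case A we always have $N(A)\le t$. By Markov's inequality, the bad levels have total weight at most $s/2$, except with probability $2\varphi/s\le\eta$. When they do, $P(A)\ge(1+s)(1-s/2)\varepsilon\ge\varepsilon$.

In Case B we always have $P(A)=\varepsilon$. Let $N_i$ be the count of the first candidate at level $i$. Then
$$N(A)\le u+\sum_{i\text{ bad}}|N_i-w_iu|.$$
By the Cauchy–Schwarz inequality, the mean of this sum is at most
$$\sqrt\varphi\sum_i\big(\sqrt{w_ix}+w_i(x-u)\big)\le3\sqrt{\varphi dx/s}\le\eta g.$$
Hence $N(A)\le u+g=t$ with probability at least $1-\eta$. □

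**Proof of (iii).** By (ii) with $\eta=1/2$, we may assume $K\le I+C\Delta$.

Since $|\mathbf H|\ge3$, some error set is neither empty nor $\mathbf X$. Put mass $\varepsilon$ on a point inside it and the rest on a point outside. For all $m$ and $t$ this gives
$$R\ge\Pr\{\mathrm{Bin}(m,\varepsilon)\le t\}.\tag{7}$$
If $K\le C_1d$, the claim follows from (7) and Lemma 4.

Otherwise take the tree of Lemma 3, and put $w_i=(\ln\ell_i)/\Lambda$. Give mass $w_i\varepsilon$ to each point of $Y_i$ and the rest to $z$. Consider the $e^\Lambda$ members that have a point at exactly the levels with $w_i>0$. Each has probability $\varepsilon$.

For such a member $A$, let $O_A$ be the event that, at each of these levels, its point has count at most $w_it$. This event implies $N(A)\le t$. All the events $O_A$ have the same probability $\theta$, and Lemma 4 gives $\theta\ge e^{-I-C\Delta}$.

By (4), $I(w_it,w_ix)\ge w_iJ(t,x)\ge w_i(1-\varepsilon)I$. Negative association therefore gives
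$$\Pr(O_A\cap O_B)\le\theta\prod_{i:\,A\cap Y_i\ne B\cap Y_i}e^{-w_i(1-\varepsilon)I}.$$
The number of $B$ that differ from $A$ at a prescribed set of levels is at most the product of the corresponding $\ell_i$. Thus
$$\sum_B\Pr(O_A\cap O_B)\le\theta\prod_i\big(1+e^{w_i(\Lambda-(1-\varepsilon)I)}\big)\le\theta e^{C\Delta}.$$
The last step holds because, by (1) and (2),
$$\Lambda-(1-\varepsilon)I\le(1-\varepsilon)(K-I)+\varepsilon K\le C\Delta.$$

The second moment inequality now gives $R\ge e^{\Lambda-I-C\Delta}$. Finally, take $s=d/(I+d)$ in (2). Then $s\Lambda\le sK\le C\Delta$, so $\Lambda\ge K-C\Delta$. □

**Corollary 1.** *Let $0<\delta\le1/4$ and $L=K+\ln(1/\delta)$. Then $t<\varepsilon M\le C(L+t)$, and*
$$\big|M\,\mathrm{kl}(t/M\|\varepsilon)-L\big|\le C\Delta(L).\tag{8}$$
*If $m_L>t/\varepsilon$ is the real solution of $m\,\mathrm{kl}(t/m\|\varepsilon)=L$, then*
$$M-t/\varepsilon=\big(1+O(\Delta(L)/L)\big)\,(m_L-t/\varepsilon).$$

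**Proof.** By (7), $R\ge1/2$ whenever $\varepsilon m\le t$, so $\varepsilon M>t$. On $[t/\varepsilon,\infty)$, the function $F(m)=m\,\mathrm{kl}(t/m\|\varepsilon)$ starts at zero. Its derivative $\ln\frac{1-t/m}{1-\varepsilon}$ is nondecreasing and lies in $[0,1]$.

Theorem 1(iii) gives $F(M)+C_0\Delta(F(M))\ge L$. Hence $F(M)\ge L-C_0\Delta(L)$.

If $\varepsilon(M-1)\le t$, then $F(M)\le1$. Otherwise Theorem 1(i) gives $F(M-1)<L+C_0\Delta(F(M-1))$. Since $L\ge d\ln2$, this implies first $F(M-1)\le CL$, and then $F(M)\le L+C\Delta(L)$. This proves (8).

By (6), $\varepsilon M\le2t+2F(M)\le C(L+t)$. The last claim follows from (8), because $F^{-1}-t/\varepsilon$ is increasing, concave and zero at the origin. □

The size $m_L$ is what Chernoff's bound and the union bound prescribe for $e^K$ fixed hypotheses. For $t=0$, (8) reads
$$M=\frac{K+\ln(1/\delta)+O(\Delta(L))}{-\ln(1-\varepsilon)}.$$
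Together with Fact 2, Corollary 1 gives the following.

**Corollary 2.** *Fix $p\ge2$, $t$ and $\delta\le1/4$, and let $\varepsilon\to0$. For a threshold neuron with $p$ inputs,*
$$\varepsilon M=\lfloor p/2\rfloor\ln(1/\varepsilon)+O_{p,t,\delta}(\ln\ln(1/\varepsilon)).$$
*For discs in the plane the same holds with leading coefficient 1.*

### 3.3. Learning under a known distribution

For a particular distribution, far fewer than $M$ examples may suffice. We show that the number is governed by the pairwise overlaps of the error sets. Criteria of this type are known for percolation on trees [17] and for Markov chains [3], and we borrow their use of an energy-minimising measure. Lemma 5 takes the place of the Markov property.

**Definition 4.** For fixed $c$, $P$ and $\varepsilon$, put
$$\Gamma(m)=\inf_\alpha\ \ln\sum_{A,B}\frac{\alpha(A)\alpha(B)}{(1-P(A\cap B))^m}.$$
Here $\alpha$ ranges over the finitely supported probability distributions on $\{A\in\mathbf H\div c:P(A)>\varepsilon\}$, which we assume nonempty. The double sum is the *energy* of $\alpha$.

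In this subsection, $D=d+t$.

**Lemma 5.** *Let $P(B)\le1/2$ and $mP(B)\le y$, with $y>0$. Let $V_B$ be the supremum of $(1-P(A\cap B))^{-m}$ over all $A\in\mathbf H\div c$ with $N(A\cap B)\le t$, or zero if there is no such $A$. Then*
$$\mathbb EV_B\le e^{4D}(1+2y/D)^{3D}.$$

**Proof.** We use the elementary bound $\sum_{j\le k}a^j/j!\le(e(1+a/k))^k$.

Suppose first that $t=0$. Extend the sample to $n=m+\lceil my/d\rceil$ points, and let $j(A)$ count those in $A\cap B$. Let $V'$ be the maximum of $(1-j(A)/n)^{-m}$ over the sets with $N(A\cap B)=0$, or zero if there is none.

A trace with $j$ elements avoids a uniform $m$-subset with probability at most $(1-j/n)^m$. So $\mathbb EV'$ is at most the expected number of traces of the sets $A\cap B$. Sauer's lemma, applied to the points that fall in $B$, gives
$$\mathbb EV'\le\sum_{j\le d}\binom njP(B)^j\le e^d(1+y/d)^{2d}.$$

Now condition on the original sample. Fix $A$ with $N(A\cap B)=0$, and put $\zeta=P(A\cap B)$. By Jensen's inequality, the conditional mean of $V'$ is at least
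$$(1-\zeta+\zeta m/n)^{-m}\ge(1-\zeta)^{-m}e^{-2\zeta m^2/n}\ge(1-\zeta)^{-m}e^{-2d}.$$
Hence $\mathbb EV_B\le e^{3d}(1+y/d)^{2d}$.

For general $t$, let $V_T$ be the zero-error variable for the sample with the index set $T$ removed. Then
$$V_B\le\sum_{|T|\le t}2^{|T|}\,\mathbf 1\{\text{all points indexed by }T\text{ lie in }B\}\,V_T.$$
The indicator is independent of $V_T$. Therefore
$$\mathbb EV_B\le e^{3d}(1+y/d)^{2d}\sum_{j\le D}\frac{(2y)^j}{j!}.$$
The claim follows, since $(1+y/d)^d\le(1+y/D)^D$. □

**Theorem 2.** *There is an absolute constant $C_2$ such that, for all $\mathbf H$, $c$, $P$ and $t$:*

(i) $R_{c,P}(m,\varepsilon,t)\ge e^{-\Gamma(m)}$;

(ii) *if $0<\delta\le1/4$, $L=K+\ln(1/\delta)$, $m\ge C_2(L+t)$ and*
$$\Gamma(m)\ge\ln(1/\delta)+C_2D\ln(2+L/D),$$
*then $R_{c,P}(m,\varepsilon,t)\le\delta$.*

**Proof.** (i) For $\alpha$ of finite energy, the variable
$$Z=\sum_A\alpha(A)\,\mathbf 1\{N(A)=0\}\,(1-P(A))^{-m}$$
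has mean 1. We have
$$(1-P(A))(1-P(B))-(1-P(A\cup B))(1-P(A\cap B))=P(A\setminus B)P(B\setminus A)\ge0.$$
So $\mathbb EZ^2$ is at most the energy of $\alpha$. Now use $R_{c,P}\ge\Pr\{Z>0\}\ge1/\mathbb EZ^2$.

(ii) By Corollary 1 and the monotonicity of $K$, we can choose $y=C(L+t)$ so that $R(m,\varepsilon',t)\le\delta/2$ whenever $\varepsilon\le\varepsilon'\le1/8$ and $\varepsilon'm\ge y$. If $\varepsilon m\ge y$ we are done. Otherwise take $\varepsilon'=y/m$, which is at most $1/8$ for large $C_2$. The sets with $P(A)>\varepsilon'$ contribute at most $\delta/2$.

Let $\mathcal G$ be a finite nonempty family of error sets with $\varepsilon<P(A)\le\varepsilon'$. Let $\alpha$ minimise the energy on $\mathcal G$, with value $\mathcal E\ge e^{\Gamma(m)}$. Moving $\alpha$ towards the point mass at $A$ cannot decrease the energy. Hence
$$\sum_B\alpha(B)(1-P(A\cap B))^{-m}\ge\mathcal E\qquad\text{for every }A\in\mathcal G.$$

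If some $A\in\mathcal G$ has $N(A)\le t$, it follows that $\sum_B\alpha(B)V_B\ge e^{\Gamma(m)}$. By Markov's inequality and Lemma 5, this has probability at most
$$e^{-\Gamma(m)}e^{4D}(1+2y/D)^{3D}.$$
Since $y/D\le C(1+L/D)$, this is at most $\delta/2$ for large $C_2$. Let $\mathcal G$ increase through the countable subclass to finish the proof. □

**Corollary 3.** *Let $\delta\le1/4$, and let $m_\delta$ be the least positive integer with $\Gamma(m_\delta)\ge\ln(1/\delta)$. Then*
$$m_\delta\le M_{c,P}\le\Big(1+\frac{C_2D\ln(2+L/D)}{\ln(1/\delta)}\Big)m_\delta+C(L+t).$$

**Proof.** By the monotonicity of power means, $\Gamma(m)/m$ is nondecreasing. Apply the two parts of Theorem 2. □

For fixed $d$ and $t$, the factor in parentheses tends to 1 as soon as $\ln(1/\delta)/\ln\ln(1/\varepsilon)\to\infty$, uniformly in $c$ and $P$. The additive term carries no factor $1/\varepsilon$.

**Example 1** (the remainders are necessary). Let $\mathbf X=\mathbb N\cup\{z\}$, $\mathbf C=\{\emptyset\}$ and $\mathbf H=\{\mathbb N\setminus T:|T|\le d\}$. The VC dimension is $d$. A trace of size at most $d$ exists only if $|U\cap\mathbb N|\le2d$, so $K\le d\ln4$.

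For large $m$, put mass $1/m$ on each of $n=\lfloor\varepsilon m\rfloor+d+1$ integers, and the rest on $z$. Every hypothesis has error above $\varepsilon$. If exactly $D$ sample points fall in $\mathbb N$, some hypothesis makes at most $t$ mistakes. Thus
$$R_{c,P}\ge(n/D)^D(1-n/m)^m.$$

For $t=0$ this is at least $\exp\{K-I+d\ln(I/d)-Cd\}$. For general $t$, any two hypotheses share at least $n-2d$ of the $n$ integers. So $\Gamma=\Gamma(m)$ is within $4d$ of $-m\ln(1-n/m)$, and
$$R_{c,P}\ge\exp\{-\Gamma+D\ln(\Gamma/D)-CD\}.$$
The order of the remainder therefore cannot be reduced in Theorem 1(i), in (8), or in Theorem 2(ii).

## 4. How much less does testing need?

Theorem 6 of [1] compares the sample sizes of training and testing, and concludes that testing needs no more examples. We can now measure the difference.

A test accepts a fixed hypothesis if it makes at most $t$ mistakes on fresh examples. To accept every hypothesis of error above $\varepsilon$ with probability at most $\delta$, it needs
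$$M_0=\min\{m:\Pr\{\mathrm{Bin}(m,\varepsilon)\le t\}\le\delta\}$$
examples.

**Corollary 4.** *For every $t$ we have $M\ge M_0$. For $t=0$ and $\delta\le1/4$,*
$$M-M_0=\frac{K+O(\Delta(L))}{-\ln(1-\varepsilon)}.$$

**Proof.** The first claim is (7). For the second, subtract $M_0=\lceil\ln\delta/\ln(1-\varepsilon)\rceil$ from the expression for $M$ given by (8). □

For a neuron with $p\ge2$ inputs, fixed $\delta$ and $\varepsilon\to0$, zero-error training therefore requires $(1+o(1))\lfloor p/2\rfloor\ln(1/\varepsilon)/\ln(1/\delta)$ times as many examples as testing.

## 5. Conclusions

When only the number of training errors is known, a class behaves in the worst case like $e^K$ separate hypotheses, and this fixes the leading constant of its sample size. When the distribution is also known, the pairwise overlaps of the error sets play the same role through $\Gamma$.

Three questions remain. First, when $L/d$ is bounded, the remainder in (8) is as large as the main term, and we do not obtain the constant. Second, Example 1 shows that a second-order term of size $d\ln(L/d)$ can occur, but we do not determine it for each class. Third, Theorem 2 charges the $t$ errors to its remainder. A formula for a given distribution that stays sharp for large $t$, or at moderate confidence, is still missing.
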